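\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\EXC}{\mathbin{\smallsetminus}}
\newcommand{\sw}{\mathsf{sw}}
\newcommand{\bad}{\operatorname{bad}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Universal Skeletons in the Scope Grammar:\\ Expressing Every Boolean Function by Bracketing Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The scope grammar models a natural-language rule as a \emph{skeleton}, a string of atoms and connectives whose brackets remain to be chosen. Turaev counted the logically distinct readings of $\wedge/\vee$ skeletons in which no atom repeats. For general skeletons the available bounds are the number of derivation trees and the number of Boolean functions. We show that, in the worst case, the smaller of these two bounds has the correct exponent. The examples are \emph{universal} skeletons: fixed strings, with repeated atoms, that can be bracketed to mean anything. With conjunction, disjunction, exception, and negation, the shortest skeleton whose readings include all Boolean functions of $m$ atoms has $(1+o(1))2^m$ symbols, one for each row of the truth table. With $\wedge$ and $\vee$ alone, the shortest skeleton whose readings include all nonconstant monotone functions of $m$ atoms has
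\[
(1+o(1))\binom{m}{\lfloor m/2\rfloor}\Big/\log_2\varphi^{5/2}
\]
occurrences of atoms, where $\varphi$ is the golden ratio. In both settings we obtain the logarithm of the maximum number of reading classes up to a factor $1+o(1)$, whenever the length and the number of distinct atoms both tend to infinity. The constructions are probabilistic.
\end{abstract}

\section{Introduction}\label{sec:intro}

A system that translates a written rule into logic has to decide the scope of each connective. Turaev \cite{turaev} isolates this decision in the \emph{scope grammar}
\[
E\;\to\;E\wedge E\mid E\vee E\mid E\EXC E\mid\neg E\mid a,
\]
where $a$ ranges over atoms and $x\EXC y$, read ``$x$ except $y$'', means $x\wedge\neg y$. The text supplies an unbracketed string $w$, its \emph{skeleton}. The derivation trees of $w$ form the set $T(w)$ of \emph{readings}, and their quotient by logical equivalence is the set $R(w)$ of \emph{reading classes}. Turaev counts the classes exactly when $w$ uses only $\wedge$ and $\vee$ and repeats no atom. For alternating connectives the count grows with base $\rho=\varphi^{5/2}\approx3.330$, against base $4$ for the trees. For an arbitrary skeleton on $m$ distinct atoms, the analysis of the enumeration algorithm in \cite{turaev} uses only the bound $\min(|T(w)|,2^{2^m})$.

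One might expect this bound to be far too generous when atoms repeat often, since idempotence, absorption, and distributivity then identify readings that associativity keeps apart. A small example points the other way. The skeleton $a\wedge b\vee c\wedge d$ has four classes, and none is lost in passing to $a\wedge a\vee b\wedge b$:
\[
\begin{aligned}
a\wedge(a\vee(b\wedge b))&=a, & ((a\wedge a)\vee b)\wedge b&=b,\\
(a\wedge(a\vee b))\wedge b&=a\wedge b,\qquad & (a\wedge a)\vee(b\wedge b)&=a\vee b.
\end{aligned}
\]
These are all the nonconstant monotone functions of two atoms. The string tells us nothing about which of them is intended; the brackets carry all the information.

We determine how short such a \emph{universal} skeleton can be. Write
\[
\beta=\log_2\rho\approx1.7356,\qquad W_m=\binom{m}{\lfloor m/2\rfloor}.
\]
Atoms may repeat, and we impose no admissibility constraints or background axioms. Our contributions are the following.
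\begin{enumerate}
\item The shortest skeleton whose readings include every Boolean function of $m$ atoms has $(1+o(1))2^m$ symbols. For words of literals joined by $\wedge$ and $\vee$, the least number of literals is $(1+o(1))2^m/\beta$ (Theorem~\ref{thm:boolean}).
\item The shortest $\wedge/\vee$ skeleton whose readings include every nonconstant monotone function of $m$ atoms has $(1+o(1))W_m/\beta$ occurrences of atoms (Theorem~\ref{thm:monotone}).
\item The maximum number of classes of a skeleton with at most $N$ symbols on $m$ atoms is $2^{(1+o(1))\min(N,2^m)}$. For $\wedge/\vee$ skeletons with at most $n$ occurrences of atoms it is $2^{(1+o(1))\min(\beta n,W_m)}$. Both estimates hold whenever the two parameters tend to infinity (Corollary~\ref{cor:count}).
\end{enumerate}
Thus, in the worst case, repetition of atoms does not lower the growth base until the supply of functions runs out.

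After the related work (Section~\ref{sec:related}) and notation (Section~\ref{sec:prelim}), Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:finite} builds a short universal word with unrestricted operands. Sections~\ref{sec:boolean} and~\ref{sec:monotone} turn it into universal skeletons, Section~\ref{sec:count} derives the counts, and Section~\ref{sec:concl} lists open problems.

\section{Related work}\label{sec:related}

\paragraph{Counting bracketings.}
The closest work is \cite{turaev}, from which we take the model, the canonical bracketings, and the growth of the alternating count. That paper credits Burstein with recording the alternating count in the OEIS, and conjectures that the alternating word is the exact maximizer. Our lower bounds need only an exponential estimate, which we prove directly (Lemma~\ref{lem:rho}). For a single operation, Cs\'ak\'any and Waldhauser \cite{cw} study the number of inequivalent bracketings under the name \emph{associative spectrum}. These counts concern distinct variables. We know of no earlier determination of the length of a string that is universal under bracketing.

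\paragraph{Synthesis of formulas.}
The hardest functions of $m$ variables need formulas with $(1+o(1))2^m/\log_2m$ leaves, by Riordan and Shannon \cite{rs} and Lupanov \cite{lupanov}. There the labels of the leaves carry almost all the information. Here the labels are fixed and only the shape of the tree varies. Universal circuits \cite{valiant} are different again, since they are programmed through extra inputs. Our partitions of the cube into convenient pieces follow Lupanov's method, and the stars of Section~\ref{sec:monotone} are a one-sided form of his spheres.

\paragraph{Shattering and monotone functions.}
Section~\ref{sec:finite} combines standard tools: greedy codes, the tribes function \cite{bl}, and the second-moment method. Letting a component choose which block of points it serves is an idea familiar from lower bounds on VC dimension, such as that of Maass \cite{maass}. Kleitman \cite{kleitman} proved that there are $2^{(1+o(1))W_m}$ monotone functions. From that proof and Pippenger's entropy proof \cite{pippenger} we take the idea that, on a randomly oriented chain partition, neighboring values leave about one bit to be specified per chain. Our task is to decode such a description by one fixed monotone string, with negligible overhead.

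\section{Preliminaries}\label{sec:prelim}

Logarithms are to base $2$, and $[k]=\{1,\dots,k\}$. A skeleton is a string derivable in the scope grammar. As in \cite{turaev}, it may also consist of several such strings separated by boundaries $\|$, which are read as conjunctions; our constructions use no boundaries. Its \emph{length} $N$ counts all symbols, and its \emph{size} $n$ counts occurrences of atoms. We identify $R(w)$ with the set of functions computed by the readings of $w$. A skeleton is \emph{monotone} if it consists of atoms, $\wedge$, and $\vee$. The positive skeletons of \cite{turaev} are the repetition-free monotone ones.

\begin{definition}[Expression]
An \emph{expression} over a set $B$ of binary connectives is an unbracketed word $z_1o_1z_2\cdots o_{n-1}z_n$, where $o_i\in B$ and the \emph{operands} $z_i$ are Boolean-valued functions on a common domain. Its size is $n$. It \emph{realizes} every function that is the value of one of its bracketings.
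\end{definition}

A displayed formula whose constituents are expressions stands for the word obtained by erasing its brackets. We can always restore the displayed brackets and bracket each occurrence of a constituent independently. The basic constituent is the \emph{switch}
\[
\sw=0\wedge0\vee1,
\]
which has size $3$ and realizes both $0\wedge(0\vee1)=0$ and $(0\wedge0)\vee1=1$.

\begin{proposition}[Repetition-free counts]\label{prop:known}
The repetition-free skeleton on $k$ atoms with alternating connectives $\wedge,\vee$ has $\Theta(\rho^kk^{-3/2})$ classes \cite{turaev}. All bracketings of $a_1\EXC\cdots\EXC a_k$ are inequivalent \cite[2.4 and 4.3]{cw}, so this skeleton has $\Theta(4^kk^{-3/2})$ classes.
\end{proposition}

Every reading of a repetition-free skeleton is nonconstant. The subsets of an $m$-element set can be partitioned into $W_m$ chains in which consecutive sets differ by one element \cite{btk}. By Stirling's formula, $W_m=\Theta(2^m/\sqrt m)$, and $2^jW_{m-j}=(1+o(1))W_m$ for $j=o(m)$.

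\section{Lower bounds}\label{sec:lower}

\begin{lemma}[One bit per symbol]\label{lem:trees}
A skeleton of length $N$ has at most $2^{N-1}$ readings.
\end{lemma}
\begin{proof}
Treat $\|$ as a binary connective and let $n$ be the size. A reading is a tree with $N-n$ connective nodes. Record, for each occurrence of an atom, how many of these nodes have a span ending there. A shift-reduce parser recovers the tree from this record: after shifting an atom it makes the recorded number of reductions, and each reduction is determined by the connective just to the left of the top constituent. There are at most $\binom{N-1}{n-1}$ records.
\end{proof}

\begin{lemma}[Conjunction and disjunction]\label{lem:rho}
An expression over $\{\wedge,\vee\}$ of size $n$ realizes at most $\rho^{\,n-1}$ functions.
\end{lemma}
\begin{proof}
By associativity it suffices to count the canonical bracketings of \cite{turaev}, those in which a node and its right child never carry the same connective. Identify the internal nodes with the positions $1,\dots,n-1$ of the connectives, and draw an arc $(i,j)$ when $j$ is the right child of $i$. Then $i<j$ and $o_i\ne o_j$. The positions strictly between $i$ and $j$ form the left subtree of $j$, so arcs do not cross. The arcs determine the tree: following them backwards from $n-1$ leads to the root, and its two subtrees are recovered in the same way.

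For $0\le j<n$, let $\sigma_j$ be the word that lists $o_i$, in increasing order of $i$, over the arcs $(i,i')$ with $i\le j<i'$. Both $\sigma_0$ and $\sigma_{n-1}$ are empty. To obtain $\sigma_j$ from $\sigma_{j-1}$, we delete the last letter if an arc ends at $j$, and then append $o_j$ if an arc starts at $j$. A deleted letter differs from $o_j$, so the pair $(\sigma_{j-1},\sigma_j)$ shows which steps occurred. The sequence of words therefore determines the arcs.

Define nonnegative matrices indexed by $\{\wedge,\vee\}^*$ by
\[
x^{\mathsf T}A_\wedge\,y=\sum_\sigma(x_\sigma+x_{\sigma\vee})(y_\sigma+y_{\sigma\wedge}),\qquad A_\vee=A_\wedge^{\mathsf T},
\]
for finitely supported $x,y$. They describe the possible transitions. The number of canonical bracketings is thus at most the diagonal entry of $A_{o_1}\cdots A_{o_{n-1}}$ at the empty word, and it suffices to show that $A_\wedge$ has operator norm at most $\rho$.

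Let $p_\sigma=\varphi^{-2}$ if $\sigma$ ends in $\vee$, and $p_\sigma=1$ otherwise. Define $q_\sigma$ likewise with $\wedge$, and put
\[
X_\sigma=p_\sigma x_\sigma^2+\varphi^{-1}x_{\sigma\vee}^2,\qquad
Y_\sigma=q_\sigma y_\sigma^2+\varphi^{-1}y_{\sigma\wedge}^2 .
\]
Since $\varphi^{-1}+\varphi^{-2}=1$, we have $\sum X_\sigma=\|x\|^2$ and $\sum Y_\sigma=\|y\|^2$. At least one of $p_\sigma,q_\sigma$ equals $1$, so Cauchy--Schwarz gives
\[
(x_\sigma+x_{\sigma\vee})^2(y_\sigma+y_{\sigma\wedge})^2
\le(p_\sigma^{-1}+\varphi)(q_\sigma^{-1}+\varphi)X_\sigma Y_\sigma
\le(1+\varphi)(\varphi^2+\varphi)X_\sigma Y_\sigma .
\]
The last coefficient is $\varphi^5=\rho^2$. Hence $|x^{\mathsf T}A_\wedge y|\le\rho\sum\sqrt{X_\sigma Y_\sigma}\le\rho\|x\|\|y\|$.
\end{proof}

\begin{corollary}[Lower bounds]\label{cor:lower}
Let $m\ge2$. A skeleton whose readings include all Boolean functions of $m$ atoms has length greater than $2^m$. An expression over $\{\wedge,\vee\}$ that realizes all of them has size at least $2^m/\beta$. One that realizes all nonconstant monotone functions has size at least $W_m/\beta$.
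\end{corollary}
\begin{proof}
There are $2^{2^m}$ Boolean functions. The nonempty subsets of the middle layer generate $2^{W_m}-1\ge2^{W_m}/\rho$ distinct nonconstant monotone functions. Apply the two lemmas.
\end{proof}

\section{Realizing every function on a finite set}\label{sec:finite}

In this section $B$ is either $\{\wedge,\vee\}$, with $\beta_B=\beta$, or $\{\wedge,\vee,\EXC\}$, with $\beta_B=2$. Proposition~\ref{prop:known} supplies many distinct functions, but we need all functions on some domain, at the same rate. We first make readings nearly disjoint. We then realize every target with a small amount of advice, and finally remove the advice.

\begin{lemma}[Nearly disjoint readings]\label{lem:disjoint}
For every $\eta\in(0,1)$ there are an integer $\ell\ge1/\eta$ and a repetition-free skeleton $v$ over $B$, of size at most $(1/\beta_B+\eta)\ell-1$, with the following property. It has $2^\ell$ readings $G_s$ such that, for some $p_0>0$ and a uniformly random assignment,
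\[
\Pr[G_s=1]=p_0,\qquad \Pr[G_s=G_{s'}=1]\le\eta p_0\quad(s\ne s').
\]
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:known}, some repetition-free skeleton $u$ over $B$ has $k$ atoms and classes $g_1,\dots,g_M$ with $M\ge2$ and $k/\log M<1/\beta_B+\eta$. Put $\mu_i=\Pr[g_i=1]>0$. Distinct nonzero Boolean functions are not proportional. By the strict Cauchy--Schwarz inequality there is $\gamma\in(0,1)$ with $\Pr[g_i=g_j=1]\le\gamma\sqrt{\mu_i\mu_j}$ for all $i\ne j$. Fix a positive integer $\Delta$ with $\gamma^\Delta\le\eta$.

Let $v$ be the conjunction of $t$ copies of $u$ on disjoint atoms. For $s\in[M]^t$, let $G_s$ use $g_{s_i}$ in the $i$th copy. At least $M^t/(t+1)^M$ words $s$ have the same letter frequencies, and hence the same probability $p_0=\prod_i\mu_{s_i}$. A Hamming ball of radius $\Delta$ has at most $(tM)^\Delta$ words. We can therefore select greedily $2^\ell$ of these words at pairwise distance at least $\Delta$, where $\ell=t\log M-O(\log t)$. For two selected words, independence of the copies gives $\Pr[G_s=G_{s'}=1]\le\gamma^\Delta p_0$. The size of $v$ is $kt$, so the remaining requirements hold for large $t$.
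\end{proof}

A \emph{table} of length $P$ for a skeleton is a list of $P$ assignments to its atoms. Under a table, each atom and each reading becomes a function on $[P]$.

\begin{lemma}[Few tables suffice]\label{lem:tables}
For every $\eta\in(0,1)$ there are arbitrarily large $P$ with the following property. Some repetition-free skeleton $U$ over $B$, of size at most $(1/\beta_B+\eta)P$, has $D=2^{\lceil3\eta P\rceil}$ tables of length $P$ such that every function $[P]\to\{0,1\}$ is the value of a reading of $U$ under one of them.
\end{lemma}
\begin{proof}
Take $v,\ell,p_0$ from Lemma~\ref{lem:disjoint}. Let $q$ be large enough that $p=1-2^{-1/q}\le p_0$, and put $P=q\ell$. Let $U$ be the disjunction of $q$ copies of $a\wedge v$ on disjoint atoms, where $a$ is a new atom. Draw the atoms independently, each copy of $a$ being true with probability $p/p_0$ and every other atom with probability $1/2$.

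Choosing one of the $G_s$ in each copy gives $2^P$ readings $F_{\mathbf s}$, indexed by $q$-tuples $\mathbf s$. Each is false with probability $(1-p)^q=1/2$. If $\mathbf s$ and $\mathbf s'$ agree in exactly $j$ places, then by Bernoulli's inequality
\[
\Pr[F_{\mathbf s}=F_{\mathbf s'}=0]\le(1-p)^j\bigl(1-(2-\eta)p\bigr)^{q-j}
\le(1-p)^{j+(2-\eta)(q-j)}\le2^{-2+\eta+j/q}.
\]
Both bits are unbiased, so they are both $1$ with the same probability that they are both $0$.

Fix a target function on $[P]$ and draw a table of $P$ independent assignments. Let $Z$ count the tuples $\mathbf s$ for which $F_{\mathbf s}$ equals the target. Then $\mathbb EZ=1$, and
\[
\mathbb EZ^2\le2^P\sum_{j=0}^q\binom qj2^{\ell(q-j)}\,2^{(-2+\eta)P+j\ell}=2^{q+\eta P}\le2^{2\eta P}.
\]
Hence $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2\ge2^{-2\eta P}$. The probability that $D$ independent tables all miss the target is at most $\exp(-2^{\eta P})$, which is less than $2^{-P}$ for large $P$. A union bound over the targets finishes the proof.
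\end{proof}

Brackets cannot change the operands, so they cannot choose the table directly. Instead we give each copy of $U$ different tables on different parts of the domain, and let the brackets choose the part on which that copy is used.

\begin{theorem}[Unrestricted operands]\label{thm:finite}
For every $\varepsilon>0$ there are arbitrarily large $K$ such that some expression over $B$ of size at most $(1/\beta_B+\varepsilon)K$, whose operands are functions on a $K$-element set, realizes all $2^K$ functions on that set.
\end{theorem}
\begin{proof}
Take $U,P,D$ from Lemma~\ref{lem:tables}, with $P$ so large that $D\ge32$ and $\log D\le4\eta P$. The domain is an array with $J=D^3$ rows and $P$ columns, so $K=JP$.

There is a map $\tau:[J]\times[J]\to[D]$ with the following property: for all $X,Y\subseteq[J]$ of size $D^2$ and every $\psi:Y\to[D]$, some $(i,j)\in X\times Y$ has $\tau(i,j)=\psi(j)$. Indeed, a random map fails with probability at most
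\[
(J^2D)^{D^2}(1-1/D)^{D^4}\le(D^7e^{-D})^{D^2}<1 .
\]
For $i\in[J]$, let $U_i$ be the copy of $U$ whose operands are given on row $j$ by table $\tau(i,j)$.

Number the rows in binary. Let $\mathsf{Row}$ be the conjunction of $(\sw\wedge z)\vee(\sw\wedge\bar z)$ over the $3\log D$ bits $z$ of the row number, where the operand $\bar z$ is the complement of $z$. It has size $24\log D$ and realizes $0$ and the indicator of any row. Let $z_c$ be the indicator of column $c$, and consider
\[
\bigvee_{i=1}^{J}(\mathsf{Row}\wedge U_i)\ \vee\ \bigvee_{i=1}^{D^2}\Bigl(\mathsf{Row}\wedge\bigvee_{c=1}^P(\sw\wedge z_c)\Bigr).
\]

Given a target function, choose for each row $j$ a table $\psi(j)$ under which $U$ realizes that row. Take a maximal matching between copies $i$ and rows $j$, using only pairs with $\tau(i,j)=\psi(j)$. Equally many copies and rows remain unmatched, and by the property of $\tau$ this number is less than $D^2$. Direct each matched copy to its row and switch the other copies off. Use one term of the second disjunction for each unmatched row. This realizes the target.

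The size is at most
\[
J\bigl((1/\beta_B+\eta)P+24\log D\bigr)+D^2(24\log D+4P)\le(1/\beta_B+193\eta+4/D)K.
\]
Choose $\eta$ small and then $P$ large.
\end{proof}

\begin{remark}
If each operand is given its own atom, Theorem~\ref{thm:finite} says that, for arbitrarily large $n$, the readings of some repetition-free monotone skeleton on $n$ atoms shatter $(\beta-o(1))n$ assignments. By Lemma~\ref{lem:rho}, no such skeleton shatters more than $\beta n$.
\end{remark}

\section{Universal skeletons for Boolean functions}\label{sec:boolean}

We now replace unrestricted operands by atoms. Call $S\subseteq\{0,1\}^r$ \emph{rich} if every function $S\to\{0,1\}$ is the restriction of one of the $r$ atoms.

\begin{lemma}[Rich partitions]\label{lem:rich}
For all $K$ and $\varepsilon\in(0,1)$ there is $r$ such that $\{0,1\}^r$ can be partitioned into rich sets of size $K$ and at most $\varepsilon2^r$ singletons.
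\end{lemma}
\begin{proof}
Choose $r$ with $2^K(1-2^{-K})^r<\varepsilon^K$. Write $K$ independent uniform points as the rows of a matrix. With probability greater than $1-\varepsilon^K$, all $2^K$ possible columns occur, and then the points are distinct and form a rich set. They all lie in a given set of density at least $\varepsilon$ with probability at least $\varepsilon^K$. Every such set therefore contains a rich set of size $K$, and we remove these greedily.
\end{proof}

\begin{theorem}[Boolean functions]\label{thm:boolean}
As $m\to\infty$, the following hold.
\begin{enumerate}
\item[(a)] The least length of a skeleton on $m$ atoms whose readings include all Boolean functions of these atoms is $(1+o(1))2^m$.
\item[(b)] The least size of an expression over $\{\wedge,\vee\}$ that has literals as operands and realizes all Boolean functions of $m$ atoms is $(1+o(1))2^m/\beta$.
\end{enumerate}
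\end{theorem}
\begin{proof}
The lower bounds are in Corollary~\ref{cor:lower}. Fix $\varepsilon\in(0,1)$. Take $K\ge1/\varepsilon$ from Theorem~\ref{thm:finite}, and then $r$ and a partition from Lemma~\ref{lem:rich}.

For each part $S$ there is an expression $E_S^r$ in the literals of $a_1,\dots,a_r$ that realizes every function on $S$. For a rich part, use Theorem~\ref{thm:finite} and replace each operand by an atom that agrees with it on $S$. For a singleton, use a switch with suitable literals in place of its constants. For $r<j\le m$ put
\[
E_S^j=(a_j\wedge E_S^{j-1})\vee(\neg a_j\wedge E_S^{j-1}).
\]
By induction $E_S^m$ realizes every function on $S\times\{0,1\}^{m-r}$. It consists of $2^{m-r}$ copies of $E_S^r$ and fewer than $2\cdot2^{m-r}$ further literals.

Let $\chi_S$ be the disjunctive normal form of $S$, with $r|S|$ literals. Then $\bigvee_S(\chi_S\wedge E_S^m)$ realizes every Boolean function. Its size is
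\[
n\le(1/\beta_B+\varepsilon+2/K+5\varepsilon)2^m+r2^r,
\]
and at most $(2/K+5\varepsilon)2^m+r2^r$ of its literals are negative. Since $r$ does not depend on $m$, the choice $B=\{\wedge,\vee\}$ proves (b).

For (a), take $B=\{\wedge,\vee,\EXC\}$ and write each negative literal as two symbols. The length is $2n-1$ plus the number of negations. Since $\beta_B=2$, this is at most $(1+O(\varepsilon))2^m$ for large $m$.
\end{proof}

\begin{remark}
The readings used in (a) apply each negation to a single atom. The result therefore also holds under the negation-locality constraint of \cite{turaev}.
\end{remark}

\section{Universal skeletons for monotone functions}\label{sec:monotone}

A monotone skeleton of size $O(W_m)$ cannot spend a switch on each of the $2^m$ assignments. We partition the cube into about $W_m$ chains, on each of which a monotone function is described by a threshold. For most chains, a small set of neighboring thresholds leaves only two candidates. Theorem~\ref{thm:boolean}(b) stores the remaining bit, and the few minimal true points that are missed are listed separately.

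We identify an assignment with its set of true atoms and write $z+e$ for $z\cup\{e\}$. A \emph{monotone expression} is an expression over $\{\wedge,\vee\}$ whose operands are atoms or constants. The constants are removed at the end of the section. We begin with the device for short lists.

\begin{lemma}[Sparse disjunctions]\label{lem:sparse}
Let $q$ be large, let $t\ge0$, and let $z_i^0,z_i^1$ be operands for $i\in[q]$. Some expression over $\{\wedge,\vee\}$ in these operands and constants, of size $O(t\log q+2^q/q)$, realizes $\bigvee_{\xi\in\Xi}\bigwedge_i z_i^{\xi_i}$ for every $\Xi\subseteq\{0,1\}^q$ with $|\Xi|\le t$. The same holds with $\wedge$ and $\vee$ exchanged.
\end{lemma}
\begin{proof}
The expression $c_i=(\sw\wedge z_i^0)\vee(\sw\wedge z_i^1)$ realizes $z_i^0$, $z_i^1$, and $0$. With $\lambda=\lceil3\log q\rceil$, the expression
\[
\Bigl(\bigwedge_{i>\lambda}c_i\Bigr)\wedge\bigvee_{j=1}^q\ \bigwedge_{i\le\lambda}c_i
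\]
has size $O(q\lambda)$. It realizes any disjunction of at most $q$ terms whose indices $\xi$ agree after position $\lambda$, including the empty disjunction. A disjunction of $\lfloor t/q\rfloor+2^{q-\lambda}$ copies suffices for every $\Xi$. The last statement follows by duality.
\end{proof}

\paragraph{Lines and tiles.}
For large $m$ put
\[
d=\lceil m^{0.1}\rceil,\qquad b=2\lceil m^{0.65}\rceil,\qquad k=\lceil m^{0.8}\rceil,\qquad\delta=m^{-0.05}.
\]
Choose disjoint sets $X_1,\dots,X_d$ of $k$ atoms each. Partition the subsets of the other $m-dk$ atoms into $W_{m-dk}$ chains as in Section~\ref{sec:prelim}. A \emph{line} is a set $\{x\cup c:c\in C\}$, where $x\subseteq X_1\cup\dots\cup X_d$ and $C$ is one of these chains. The lines partition the cube, and their number is
\[
Q=2^{dk}W_{m-dk}=(1+o(1))W_m .
\]

A \emph{star} in $X_i$ is a pair $(Z,E)$ with $E\subseteq Z\subseteq X_i$ and $|E|=b$. Its members are the $b$ sets $Z\setminus\{e\}$ with $e\in E$. In each $X_i$, fix a maximal family of stars no two of which share a member.

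These stars leave at most a fraction $4b/k$ of the subsets of $X_i$ uncovered. By maximality, each $Z$ has at most $b-1$ uncovered subsets of size $|Z|-1$. Double counting shows that at most $4(b-1)2^k/k$ uncovered sets have size at most $3k/4$. By Chebyshev's inequality, at most $4\cdot2^k/k$ sets are larger.

A \emph{tile} consists of one chosen star $(Z_i,E_i)$ in each $X_i$ and one chain $C=\{c_0\subset\dots\subset c_{|C|-1}\}$. An \emph{address} in the tile is a tuple $v\in\prod_i(E_i\cup\{*\})$. It is \emph{proper} if no entry is $*$. Put
\[
z(v,h)=c_h\cup\bigcup_{i=1}^d(Z_i\setminus\{v_i\}),\qquad0\le h<|C|,
\]
where removing $*$ removes nothing. The $b^d$ proper addresses index lines, and different tiles have different lines. At most $4bdQ/k=O(\delta W_m)$ lines belong to no tile.

For a monotone function $f$, let $\theta(v)$ be the least $h$ with $f(z(v,h))=1$, or $|C|$ if there is none. Write $v'\succeq v$ if $v'$ is obtained from $v$ by replacing zero or more entries with $*$, and define
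\[
\hat\theta(v)=\max\{\theta(v'):v'\succeq v,\ v'\text{ not proper}\}.
\]
Monotonicity gives $\hat\theta(v)\le\theta(v)$, with equality when $v$ is not proper. A proper address, and its line, are \emph{bad} if $\theta(v)\ge\hat\theta(v)+2$. Let $\bad(f)$ be the number of bad lines in all tiles.

\begin{lemma}[Approximation from below]\label{lem:approx}
There is a monotone expression $F$ on $m$ atoms, of size at most $(1+o(1))W_m/\beta$, with the following property. For every monotone $f$ it realizes a function $f'\le f$ that is true on all but at most $O(\delta W_m)+\sqrt d\,\bad(f)$ minimal true points of $f$.
\end{lemma}
\begin{proof}
We construct an expression for each tile and let $F$ be their disjunction.

\emph{Locating the input.} The formula
\[
\chi=\bigwedge_{a\in c_0}a\ \wedge\ \bigwedge_{i=1}^d\ \bigvee_{e\in E_i}\ \bigwedge_{a\in Z_i\setminus\{e\}}a
\]
has size $O(m^2)$. Consider an input $x$ that satisfies it. Let $v_i$ be the atom of $Z_i$ missing from $x$, or $*$ if none is missing. Let $h$ be largest with $c_h\subseteq x$. Then $v$ is an address and $z(v,h)\subseteq x$, so
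\begin{equation}\label{eq:safe}
h\ge\theta(v)\quad\text{implies}\quad f(x)=1.
\end{equation}
An atom $e\in E_i$ is false in $x$ exactly when $e=v_i$. We describe the remaining constituents only on inputs that satisfy $\chi$.

\emph{Predicting the threshold.} Let $y_j$ be the atom in $c_j\setminus c_{j-1}$. The expression $\mathsf{Ht}=\sw\wedge\bigwedge_{j=1}^{|C|-1}(\sw\vee y_j)$ realizes the predicate $h\ge t$ for every integer $t\ge0$. Put
\[
G=\bigwedge_{v'\text{ not proper}}\Bigl(\mathsf{Ht}\vee\bigvee_{i:\,v'_i\ne*}v'_i\Bigr).
\]
The inner disjunction of atoms is false exactly when $v'\succeq v$. For $\iota\in\{0,1\}$, set the copy of $\mathsf{Ht}$ at $v'$ to $h\ge\theta(v')+\iota$. Then $G$ computes $h\ge\hat\theta(v)+\iota$. There are $(b+1)^d-b^d=O(db^{d-1})$ addresses that are not proper, so $G$ has size $O((d+|C|)db^{d-1})$.

\emph{Storing one bit per line.} Split each $E_i$ into pairs. A choice of one pair $\{e_i,e'_i\}$ from each $E_i$ determines a \emph{box} of $2^d$ proper addresses. Let $\kappa$ be the conjunction of all other atoms of $E_1\cup\dots\cup E_d$. At a proper address, $\kappa$ is true exactly when the address lies in the box.

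Within the box, $e'_i$ is the negation of $e_i$. Theorem~\ref{thm:boolean}(b) therefore gives a monotone expression $V_0$ of size $(1+o(1))2^d/\beta$ that realizes every function on the box. The dual form of Lemma~\ref{lem:sparse}, conjoined with a switch, gives a monotone expression $V_1$ of size $O(2^d\log d/\sqrt d)$. On the box it realizes $0$ and every function with at most $2^d/\sqrt d$ zeros. The expression for the tile is
\begin{equation}\label{eq:tile}
\chi\wedge\bigvee_{\iota\in\{0,1\}}\Bigl(G\wedge\bigvee_{\text{boxes}}(\kappa\wedge V_\iota)\Bigr).
\end{equation}

\emph{Correctness.} Set the copy of $G$ with index $\iota$ to $h\ge\hat\theta(v)+\iota$. In each box, make $V_0$ true exactly where $\theta(v)=\hat\theta(v)$. Call a box \emph{heavy} if it has more than $2^d/\sqrt d$ bad addresses. Set $V_1$ to $0$ in a heavy box, and in every other box make it true exactly at the addresses that are not bad.

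Suppose \eqref{eq:tile} is true at $x$ through the term $\iota$, so that $h\ge\hat\theta(v)+\iota$. If $v$ is not proper, then $\theta(v)=\hat\theta(v)$. If $v$ is proper, the setting of $V_\iota$ ensures $\theta(v)\le\hat\theta(v)+\iota$. In both cases $f(x)=1$ by \eqref{eq:safe}. Hence $f'\le f$.

On a line that is neither bad nor in a heavy box, \eqref{eq:tile} is true whenever $h\ge\theta(v)$, so $f'=f$ there. The other lines of tiles number at most $\sqrt d\,\bad(f)$, and $O(\delta W_m)$ lines lie outside tiles. Each line contains at most one minimal true point.

\emph{Size.} Since $d^2=o(b)$ and $m^2=o(2^d)$, the size of \eqref{eq:tile} is at most
\[
b^d\bigl((1+o(1))/\beta+O(d|C|/b)\bigr).
\]
Summed over the tiles, $b^d$ gives at most $Q$, and $b^d|C|$ gives at most $2^m$. Finally $d\,2^m/b=O(\delta W_m)$.
\end{proof}

A particular $f$ may have many bad lines. The next lemma shows that their number is small on average over a short list of relabelings, fixed independently of $f$. For a permutation $\pi$ of the atoms, write $f^\pi(z)=f(\pi z)$.

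\begin{lemma}[Few bad lines]\label{lem:perm}
For every integer $H\ge m^3$ there are permutations $\pi_1,\dots,\pi_H$ such that every monotone $f$ satisfies
\[
\frac1H\sum_{j=1}^H\bad(f^{\pi_j})\le\frac Qd+\frac{2^m}{m}.
\]
\end{lemma}
\begin{proof}
For each tile, proper address $v$, and $0\le h\le|C|-2$, form the \emph{probe} $(z,e,I)$, where $z=z(v,h)$, the atom $e$ lies in $c_{h+1}\setminus c_h$, and $I=\{v_1,\dots,v_d\}$. Different probes have different $z$. The probe \emph{fails} for $f$ if $f(z+e)=0$ and $f(z+i)=1$ for all $i\in I$. A bad line has a failing probe at $h=\hat\theta(v)$, so it suffices to bound the number of failing probes.

Fix $f$ and a probe, and let $\pi$ be uniform. For each $a\in I\cup\{e\}$, consider the event that $f^\pi$ is false at $z+a$ and true at $z+a'$ for the other $d$ atoms $a'\in I\cup\{e\}$. These $d+1$ events are disjoint. They are equally likely, because all these atoms lie outside $z$. The event for $a=e$ is failure. Each of the others implies $f^\pi(z)=0$ and $f^\pi(z+e)=1$. Hence
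\[
\Pr[\text{the probe fails for }f^\pi]\le\tfrac1d\Pr[f^\pi(z)=0,\ f^\pi(z+e)=1].
\]
A monotone function changes value at most once along a line. The expected number of failing probes is therefore at most $Q/d$.

For sets of atoms $y$ and $S$, let $\xi_\pi(y,S)\in\{0,1\}$ indicate that some probe has $\pi z=y$, $\pi e\notin S$, and $\pi I\subseteq S$. The number of probes that fail for $f^\pi$ is $\sum_y\xi_\pi(y,S_y)$, where $S_y=\{a:f(y+a)=1\}$. Choose $\pi_1,\dots,\pi_H$ independently and uniformly. By Hoeffding's inequality, the average of $\xi_{\pi_j}(y,S)$ exceeds its expectation by more than $1/m$ with probability at most $\exp(-2H/m^2)<4^{-m}$. Some choice avoids this for all $4^m$ pairs $(y,S)$. Summing over $y$ proves the bound for every $f$ at once.
\end{proof}

Let $L(m)$ be the least size of a monotone expression that realizes all monotone functions of $m$ atoms.

\begin{proposition}[With constants]\label{prop:const}
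$L(m)\le(1+o(1))W_m/\beta$.
\end{proposition}
\begin{proof}
Consider $m'$ atoms, and put $s=\lceil3\log m'\rceil$, $m=m'-s$, and $H=2^s$. Take $F$ from Lemma~\ref{lem:approx} and $\pi_1,\dots,\pi_H$ from Lemma~\ref{lem:perm}. Let $F_j$ be $F$ with each atom $a$ renamed $\pi_ja$. The expression
\begin{equation}\label{eq:main}
\bigvee_{j=1}^H\Bigl(F_j\wedge\bigwedge_{i=1}^s(\sw\vee a_{m+i})\Bigr)
\end{equation}
has size at most $(1+o(1))W_{m'}/\beta$.

Let $f$ be monotone on $m'$ atoms. For each subset $\alpha$ of the last $s$ atoms, put $f_\alpha(y)=f(y\cup\alpha)$. By Lemma~\ref{lem:perm} and averaging over bijections, there is a bijection $\alpha\mapsto j(\alpha)$ onto $[H]$ with
\[
\sum_\alpha\bad\bigl(f_\alpha^{\pi_{j(\alpha)}}\bigr)\le H(Q/d+2^m/m).
\]
In term $j(\alpha)$ of \eqref{eq:main}, set the switches to give the conjunction of the atoms of $\alpha$. Bracket $F_{j(\alpha)}$ as Lemma~\ref{lem:approx} brackets $F$ for $f_\alpha^{\pi_{j(\alpha)}}$, so that it approximates $f_\alpha$ from below. By monotonicity the resulting function is at most $f$.

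If $y\cup\alpha$ is a minimal true point of $f$, then $y$ is one of $f_\alpha$. The number of minimal true points of $f$ that are missed is thus at most
\[
O(H\delta W_m)+\sqrt d\,H(Q/d+2^m/m)=O(\delta W_{m'}),
\]
uniformly in $f$. Add their conjunctions by Lemma~\ref{lem:sparse}, with $q=m'$, $z_i^0=1$, and $z_i^1=a_i$. The value is now exactly $f$, and the additional size is $O(\delta W_{m'}\log m'+2^{m'}/m')=o(W_{m'})$.
\end{proof}

\begin{theorem}[Monotone functions]\label{thm:monotone}
As $m\to\infty$, the least size of a monotone skeleton on $m$ atoms whose readings include all nonconstant monotone functions of these atoms is $(1+o(1))W_m/\beta$.
\end{theorem}
\begin{proof}
The lower bound is in Corollary~\ref{cor:lower}. For the upper bound we must remove the constants from Proposition~\ref{prop:const}.

Let $f$ be nonconstant and monotone. Let $f_j$ be $f$ with $a_j=1$ and all later atoms set to $0$. Then $f=\bigvee_j(a_j\wedge f_j)$: the last true atom of a nonempty input contributes the value of $f$, no term exceeds that value, and both sides vanish on the empty input. For $i<j$, let $f_{ij}$ be $f_j$ with $a_i=0$ and $a_{i+1}=\dots=a_{j-1}=1$, and let $\gamma_j=f_j(1,\dots,1)$. Expanding each $f_j$ dually, by the last false atom, gives
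\[
f=\bigvee_{j=1}^m\Bigl(\gamma_j\wedge a_j\wedge\bigwedge_{i<j}(a_i\vee f_{ij})\Bigr).
\]

The function $f_{ij}$ is monotone in $a_1,\dots,a_{i-1}$, and its value matters in this formula only when $a_i=0$ and $a_j=1$. In its place put a universal monotone expression of size $L(i-1)$, with $a_i$ written for the constant $0$ and $a_j$ for the constant $1$.

Let $\omega$ be the conjunction of all $m$ atoms, and put $\omega\wedge\omega\vee a_j$ in place of $\gamma_j$. This realizes $a_j$, which we use when $\gamma_j=1$. It also realizes $\omega$, which we may use when $\gamma_j=0$ because $\omega\le f$.

The resulting skeleton does not depend on $f$, and its size is
\[
\sum_{t=1}^{m-1}t\,L(m-1-t)+O(m^2).
\]
For $t\le\sqrt m$, Proposition~\ref{prop:const} gives $L(m-1-t)\le(1+o(1))2^{-t-1}W_m/\beta$ uniformly. Since $L(j)=O(2^j)$, the other terms sum to $O(m^22^{m-\sqrt m})=o(W_m)$. The theorem follows from $\sum_{t\ge1}t\,2^{-t-1}=1$.
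\end{proof}

\section{Counting readings with repeated atoms}\label{sec:count}

Let $\Phi(N,m)$ be the maximum of $|R(w)|$ over skeletons of length at most $N$ with at most $m$ distinct atoms. Let $\Phi^+(n,m)$ be the maximum over monotone skeletons of size at most $n$ with at most $m$ distinct atoms.

\begin{corollary}[Maximum number of classes]\label{cor:count}
When both arguments tend to infinity,
\[
\log\Phi(N,m)=(1+o(1))\min(N,2^m),\qquad
\log\Phi^+(n,m)=(1+o(1))\min(\beta n,W_m).
\]
\end{corollary}
\begin{proof}
The upper bounds follow from Lemmas~\ref{lem:trees} and~\ref{lem:rho}, since there are $2^{2^m}$ Boolean functions and $2^{(1+o(1))W_m}$ monotone ones \cite{kleitman}.

For the lower bounds, let $\mu$ be the relevant minimum. Decrease $m$ to the least value with $2^m\ge\mu$, or with $W_m\ge\mu$ in the monotone case. Then $m$ still tends to infinity, and $2^d=o(\mu)$ for $d=\lfloor\sqrt m\rfloor$. Fix $\varepsilon\in(0,1)$.

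In the general case, choose $\lfloor(1-\varepsilon)\mu/2^d\rfloor$ disjoint subcubes of dimension $d$. Conjoin the term that defines each subcube with a shortest universal skeleton on its $d$ free atoms, and take the disjunction. By Theorem~\ref{thm:boolean}(a), the length is at most $(1-\varepsilon+o(1))\mu\le N$. The readings induce every function on the union of the subcubes, which has $(1-\varepsilon-o(1))\mu$ points.

In the monotone case, group the atoms into a fixed list of pairs, leaving one over if $m$ is odd. A set \emph{splits} a pair if it contains exactly one of its atoms. All but $2^{m/2+o(m)}$ sets split at least $d$ pairs. Those in the middle layer fall into cells of size $2^d$, obtained by exchanging atoms within the first $d$ split pairs. On the middle layer, a cell is defined by a monotone formula of size $O(m)$: the conjunction of its common atoms and of $e\vee e'$ for each of its $d$ pairs $\{e,e'\}$. Within the cell, $e'$ is the negation of $e$. Use these cells in place of the subcubes, and Theorem~\ref{thm:boolean}(b) in place of (a). The size is at most $(1-\varepsilon+o(1))\mu/\beta\le n$, and the readings again induce every function on $(1-\varepsilon-o(1))\mu$ points.
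\end{proof}

In particular, $\log n+\frac12\log\log n+O(1)$ distinct atoms suffice for a monotone skeleton of size at most $n$ to have $\rho^{\,n-o(n)}$ classes. This is the growth base that \cite{turaev} obtains with $n$ distinct atoms.

\section{Conclusion}\label{sec:concl}

We have determined, to first order, the length of the shortest string that brackets can turn into every Boolean function, and into every nonconstant monotone one. In each case the counting lower bound is asymptotically attained. The golden-ratio constant of the repetition-free theory therefore also governs monotone skeletons in which atoms repeat exponentially often. A worst-case bound on the number of classes with a smaller exponent than Corollary~\ref{cor:count} must use more than the length and the number of distinct atoms.

We leave three problems open. (1) Determine the second-order terms in Theorems~\ref{thm:boolean} and~\ref{thm:monotone}; we have not estimated the rate of convergence. (2) Find an explicit replacement for the random tables of Section~\ref{sec:finite}, or decide whether a random skeleton of asymptotically optimal length can be universal. (3) Determine the maximum number of classes when the number of distinct atoms is unrestricted but the atoms are ordered by hyponymy axioms into a bounded number of chains.

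\begin{thebibliography}{99}
\bibitem{bl} M. Ben-Or and N. Linial. Collective coin flipping. In \emph{Randomness and Computation}, Advances in Computing Research 5, pages 91--115, 1989.
\bibitem{btk} N. G. de Bruijn, C. van Ebbenhorst Tengbergen, and D. Kruyswijk. On the set of divisors of a number. \emph{Nieuw Archief voor Wiskunde (2)}, 23:191--193, 1951.
\bibitem{cw} B. Cs\'ak\'any and T. Waldhauser. Associative spectra of binary operations. \emph{Multiple-Valued Logic}, 5:175--200, 2000. arXiv:1102.2124.
\bibitem{kleitman} D. Kleitman. On Dedekind's problem: the number of monotone Boolean functions. \emph{Proceedings of the American Mathematical Society}, 21:677--682, 1969.
\bibitem{lupanov} O. B. Lupanov. On the complexity of realizing functions of the algebra of logic by formulas (in Russian). \emph{Problemy Kibernetiki}, 3:61--80, 1960.
\bibitem{maass} W. Maass. Neural nets with superlinear VC-dimension. \emph{Neural Computation}, 6:877--884, 1994.
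\bibitem{pippenger} N. Pippenger. Entropy and enumeration. Technical Report TR-98-02, Department of Computer Science, University of British Columbia, 1998.
\bibitem{rs} J. Riordan and C. E. Shannon. The number of two-terminal series-parallel networks. \emph{Journal of Mathematics and Physics}, 21:83--93, 1942.
\bibitem{turaev} S. Turaev. The scope grammar of natural-language rules: counting and enumerating readings modulo logical equivalence. arXiv preprint, November 2026.
\bibitem{valiant} L. G. Valiant. Universal circuits (preliminary report). In \emph{Proceedings of the 8th ACM Symposium on Theory of Computing}, pages 196--203, 1976.
\end{thebibliography}

\end{document}
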